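# What Does Class Mismatch Cost? The Exact Minimax Risk of Federated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Distillation, a server builds a teacher from client predictions on public unlabeled inputs. Under *class mismatch*, each client has seen only some of the classes, and it has been unclear how accurate the teacher can be. We determine the optimal excess cross-entropy, including its leading constant, for every allocation of classes to clients and every proportion of public data. Over all interactive protocols with $B$ bits, and for the worst model class $\mathcal F$ of a given size, it is asymptotically

$$\max\Big\{\tau\log\frac{|\mathcal F|}{B},\ \frac{\log|\mathcal F|}{n_*}\Big\}.$$

The second term is the risk of centralized learning. The coefficient $\tau$ is the value of a linear program that covers pairs of classes by clients, and its solution says how much to trust each client. One round of prediction exchange attains $\tau\log|\mathcal F|$, so it is optimal among all federated algorithms using $|\mathcal F|^{o(1)}$ bits. If two classes never meet on a client, no confidence score fitted on private data alone gives a uniformly consistent teacher.

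## 1 Introduction

Federated Learning trains a model on data that remain with their owners (McMahan et al., 2017). In Federated Distillation (FD), clients communicate only predictions on public inputs, which a server combines into a teacher (Li and Wang, 2019; Lin et al., 2020).

The combination step is difficult under class mismatch, because clients must predict on classes they have never seen. Kovalchuk et al. (2025) show that distillation converges up to a floor governed by the teacher's error. They propose two density-based rules, UWA and sUWA, to lower that floor. Their bound on the teacher's error is in terms of an assumed bias and variance. It leaves open how small the error can be made, which rule makes it smallest, and what is lost by exchanging only predictions.

We answer these questions in the minimax sense, with three contributions.

1. We give a one-round aggregation rule whose error is at most a weighted sum of the errors that clients make *on their own training distributions*. See Sections 3 and 4.1.
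2. We determine the asymptotic minimax risk over all interactive protocols as a function of the communication budget. The one-round rule is optimal for subexponential budgets, and three rounds suffice for larger ones. See Section 4.2.
3. We compute the best and worst balanced assignments of $k$ classes per client, and the amount of public data that removes the cost of mismatch. See Section 5.

## 2 Related Work

**Federated Distillation.** Weighting predictors by their source densities goes back to Mansour et al. (2008). Sattler et al. (2021) and Jang et al. (2025) obtain weights by discriminating local data from reference data. The ensemble guarantee of Jang et al. uses the exact density weights. Ye et al. (2026) train clients with an additional "unknown" class. Our local training uses these ideas, and our bounds include the cost of learning whom to trust. Dubey and Huo (2026) prove matching bounds on the error from quantizing logits. Their rates concern homogeneous clients, and they leave unrestricted multi-round lower bounds open.

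**Combining classifiers on class subsets.** Hastie and Tibshirani (1998) and Vongkulbhisal et al. (2019) fit one probability vector to several partial ones. Our rule is of this kind, with the opposite direction of divergence and with weights that depend on the fitted vector. Ahn et al. (2020) show that error-free hard-label experts can be combined perfectly if and only if they cover every pair of classes. Our linear program is a quantitative form of their condition. We show that it also governs protocols with arbitrary messages and full access to the local samples.

**Learning under communication constraints.** Balcan et al. (2012) and Kane et al. (2019) study distributed classification with protocols that may transmit examples. Shamir (2014) and Braverman et al. (2016) give bit lower bounds for finding sparse signals in identically distributed data. We use their hidden-coordinate approach, together with the direct-sum and Hellinger arguments that Bar-Yossef et al. (2004) developed for the $\ell_\infty$ gap problem. To obtain an exact constant under heterogeneity, we hide the signal behind a different decoy for each client and match the result by linear programming duality.

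## 3 Setting and Method

There are $M$ clients and $C\ge2$ classes. The unknown distribution $P$ on $\mathcal X\times[C]$ has a known label marginal $\pi$ with positive entries. Its posterior $p^*(x)=P(\cdot\mid x)$ belongs to a known finite class $\mathcal F$ of maps $\mathcal X\to\Delta^{C-1}$. Nothing else is assumed about the input marginal $P_X$.

Client $i$ holds a $\mathrm{Poisson}(n_{iy})$ number of labeled draws from $P(\cdot\mid y)$, for each class $y$. Class mismatch means that some $n_{iy}$ vanish. We ignore clients without data. The public set contains a $\mathrm{Poisson}(m)$ number of unlabeled draws from $P_X$. All samples are independent, and their expected sizes are known. Put

$$s_{iy}=\frac{n_{iy}}{\pi_y},\qquad n_*=\min_y\sum_i s_{iy},\qquad N=m+\sum_{i,y}n_{iy}.$$

We assume that $n_*>0$ and that $N$ is an integer. Logarithms are natural. The excess cross-entropy of a predictor $r$ is

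$$\mathcal K(r)=\mathbb E_{X\sim P_X}\mathrm{KL}\big(p^*(X)\,\|\,r(X)\big).$$

**Definition 3.1.** In a *$B$-bit protocol*, everyone sees the public set, a fresh query $X\sim P_X$, and public random coins. Clients may also use private coins. They broadcast at most $B$ bits in total, in any number of rounds. The server then outputs $\hat p\in\Delta^{C-1}$. The minimax risk is

$$\mathcal R(d,B)=\sup_{\mathcal X,\ \log|\mathcal F|\le d}\ \inf_{\text{protocol}}\ \sup_P\ \mathbb E\,\mathrm{KL}\big(p^*(X)\,\|\,\hat p\big).$$

This definition includes the exchange of predictions, confidence scores, gradients and parameters. Messages from the server are free, since every client can compute them.

### 3.1 Trust weights

For a triple $e=(y,y',t)$ with $y\ne y'$ and $0<t<1$, define

$$\omega_i(e)=\frac{s_{iy}s_{iy'}+m\big((1-t)s_{iy}+ts_{iy'}\big)}{ts_{iy}+(1-t)s_{iy'}+m},$$

with $0/0=0$. This is client $i$'s effective sample size for separating $y$ from $y'$ where their probabilities are $t$ and $1-t$.

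**Definition 3.2.** Weights $\kappa\in[0,\infty)^M$ are *admissible* if $\sum_i\kappa_i\omega_i(e)\ge1$ for every triple $e$. Set

$$\tau=\min\Big\{\sum_i\kappa_i:\ \kappa\text{ is admissible}\Big\}.$$

If $m>0$, then $\tau$ is finite. If $m=0$, it is finite exactly when every pair of classes occurs together on some client.

### 3.2 One-round distillation

Each client labels the public inputs with an extra class $0$ and adds them to its own data. At an input with posterior $p$, the label in this augmented sample has distribution

$$p^{(i)}=\frac{(m,\,s_{i1}p_1,\dots,s_{iC}p_C)}{U_i(p)},\qquad U_i(p)=m+\sum_y s_{iy}p_y.$$

When $U_i(p)=0$, take $p^{(i)}$ uniform. For $f\in\mathcal F$, write $f^{(i)}(x)=f(x)^{(i)}$. Define

$$\ell_i(p,q)=U_i(p)\,\mathrm{KL}(p^{(i)}\|q),\qquad L_i(q)=\mathbb E_X\,\ell_i\big(p^*(X),q(X)\big).$$

Thus $L_i$ is client $i$'s excess cross-entropy on its augmented task, multiplied by the expected size of its augmented sample.

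> **Algorithm 1: One-round distillation with admissible weights $\kappa$**
>
> 1. **Local training.** Client $i$ fits a strictly positive $(C+1)$-class predictor $q_i$ to its augmented sample.
> 2. **Public inference.** For each query $x$, it uploads $q_i(x)$.
> 3. **Aggregation.** The server returns
> $$p_{\rm agg}(x)=\arg\min_{p\in\Delta^{C-1}}\sum_i\kappa_i\,\ell_i\big(p,q_i(x)\big).\tag{1}$$

In (1), client $i$ has weight $\kappa_iU_i(p)$. The factor $U_i(p)$ measures how often the client would have seen such an input if the candidate $p$ were correct.

## 4 Theoretical Analysis

### 4.1 Teacher error

**Lemma 4.1 (Local errors control the teacher).** *For admissible $\kappa$, the objective in (1) is strictly convex. For arbitrary strictly positive client predictors,*

$$\mathcal K(p_{\rm agg})\le\sum_i\kappa_iL_i(q_i).$$

The lemma makes no assumption on how the clients were trained. Training them by progressive mixtures gives a finite-sample bound.

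**Proposition 4.2 (One round).** *Let $\tau<\infty$ and $B_0=M(C+1)\lceil\log_2((C+1)N+1)\rceil$. Algorithm 1 can be run with $B_0$ bits per query so that*

$$\mathbb E\,\mathcal K(p_{\rm agg})\le\tau(\log|\mathcal F|+2).$$

*If client $i$ instead uses its own finite class $\mathcal G_i$ of $(C+1)$-class predictors, possibly misspecified, the bound becomes*

$$\sum_i\kappa_i\Big(\min_{g\in\mathcal G_i}L_i(g)+\log|\mathcal G_i|+2\Big).$$

### 4.2 The minimax risk

**Assumption 4.3 (Scaling).** The quantities $C$, $M$, $\pi$, $m/N$ and $n_{iy}/N$ are fixed. As $N\to\infty$, we have $\log^2N=o(d)$ and $d=o(N)$.

**Theorem 4.4 (Exact risk–communication tradeoff).** *Under Assumption 4.3, suppose that $\tau<\infty$. For every sequence of budgets $B\ge B_0$,*

$$\boxed{\ \mathcal R(d,B)=(1+o(1))\max\Big\{\tau\,(d-\log B),\ \frac d{n_*}\Big\}.\ }$$

*Three rounds attain this risk. If $\log B=o(d)$, Algorithm 1 attains it.*

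When $\tau=\infty$, the risk does not tend to zero unless the budget is nearly $e^d$.

**Proposition 4.5 (Private confidence scores do not suffice).** *Under Assumption 4.3, suppose that $m=0$ and no client holds both $y$ and $y'$. If $\limsup(\log B)/d<1$, then*

$$\liminf\mathcal R(d,B)\ge2\min\{\pi_y,\pi_{y'}\}\log2.$$

In one round of averaging, UWA or sUWA, the teacher at $x$ depends only on $x$ and the private data. Proposition 4.5 therefore applies to these rules at finite precision, whatever density model they use. Their later rounds use the public set and fall under Theorem 4.4.

**Proof sketch (lower bound).** The label depends on one of exponentially many features. For each client, we add decoy features that look to that client nearly like the relevant one. We connect the different decoys by paths of small steps. For some feature, a short transcript cannot detect any of these steps, or the replacement of one client's decoy by the signal. The product structure of protocols then implies that it cannot detect the signal even when every client receives it.

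**Proof sketch (upper bound).** If all clients' posteriors on $\mathcal F$ concentrate slowly, their predictions are already accurate, and Lemma 4.1 applies. Otherwise, the clients narrow down the candidates quickly. A random sample of the survivors is then short enough to publish and score on the pooled data.

**On the error floor.** Pinsker's inequality gives $\|p-r\|_2^2\le\frac12\|p-r\|_1^2\le\mathrm{KL}(p\|r)$. The teacher MSE in the convergence bounds of Kovalchuk et al., measured against the true posterior, therefore satisfies $\mathbb E\,\varepsilon_{\rm teach}\le\tau(d+2)$ for Algorithm 1. No bias or correlation assumption is needed.

Appendix A contains the complete proofs.

## 5 Examples

### 5.1 Homogeneous setting

If $s_{iy}=n$ for all $i,y$, then $\omega_i\equiv n$. Hence $\tau=1/n$ and $n_*=Mn$. The risk is asymptotically $\max\{(d-\log B)/n,\ d/(Mn)\}$, regardless of the public set.

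### 5.2 Heterogeneous setting

**Corollary 5.1.** *Let $\pi$ be uniform. Suppose that each client holds $k$ classes, with $n/k$ expected examples of each, and that every class is held by equally many clients. Put $\eta=2mk/(nC+2mk)$. Then $n_*=Mn$ and*

$$\frac1n\cdot\frac{C-1}{k-1+(C-k)\eta}\ \le\ \tau\ \le\ \frac1n+\frac{C}{2km}.$$

*The left bound is attained if every pair of classes is shared by equally many clients. The right bound is attained if $k<C$ and any two clients' class sets are equal or disjoint.*

Without public data, mismatch multiplies $\tau$ by at least $(C-1)/(k-1)$. With $m\gg nC/k$, its cost disappears for every such assignment.

Consider the CIFAR-10 proportions of Kovalchuk et al., with $C=10$, $M=20$, $m=n$ and $k=2$. At most 20 of the 45 pairs are covered, so Proposition 4.5 applies to purely private training. With the public set as an extra class, every balanced assignment has $2.7\le n\tau\le3.5$.

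### 5.3 Communication cost

Until the centralized risk is reached, multiplying the budget by $|\mathcal F|^a$ lowers the risk by $a\tau\log|\mathcal F|$, to first order. Centralized accuracy is reached at

$$B=|\mathcal F|^{\,1-1/(\tau n_*)+o(1)}.$$

A model takes $O(d)$ bits to describe. Polynomially many exchanges of entire models therefore cannot improve on Algorithm 1 in the worst case.

### 5.4 Limitations

Theorem 4.4 concerns the worst finite class of a given size. Structured classes can be much easier. We assume a well-specified model, Poisson sample sizes, known class proportions, and public inputs drawn from the target distribution.

The aggregation step is a convex problem in $C$ variables, but the mixtures used for local training need not be computationally efficient. The three-round protocol sends model indices and likelihoods, so it is not a prediction-only method. We report no experiments.

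## 6 Conclusion

The minimax cost of class mismatch is determined by a fractional cover of the pairs of classes. The cover supplies the weights of an optimal teacher, and its dual supplies the hardest distributions. In the worst case, improving on one round of distillation requires a number of bits exponential in the description length of a model.

# Supplementary Material

## A Theoretical Analysis (Lemmas and Proofs)

### A.1 Notation

We write $H$ for entropy and $h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ for squared Hellinger distance. Recall that $h$ is a metric dominating total variation, that $h^2$ is jointly convex, and that $h^2\le\min\{2,\mathrm{KL}\}$. Asymptotic constants may depend on the fixed quantities in Assumption 4.3 and on the auxiliary constants chosen in each proof.

For Theorem 4.4, we may pass to a subsequence along which $(\log B)/d\to\gamma\in[0,\infty]$. Since $N\tau$ and $n_*/N$ are constant, it suffices to prove

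$$\mathcal R(d,B)=(1+o(1))\,d\,\max\{(1-\gamma)\tau,\ 1/n_*\}.$$

Proposition 4.2 gives the upper bound for $\gamma=0$, and Section A.4 gives it for $\gamma>0$. Sections A.6 and A.7 give the two lower bounds.

### A.2 Proof of Lemma 4.1 (teacher error)

For $p\in\Delta^{C-1}$ and $v\in\mathbb R^C$ with $\langle p,v\rangle=0$, define

$$\mathcal I_i(p,v)=\min_{c\in\mathbb R}\Big\{\sum_ys_{iy}p_y(v_y-c)^2+mc^2\Big\}
=\sum_ys_{iy}p_yv_y^2-\frac{(\sum_ys_{iy}p_yv_y)^2}{U_i(p)}.\tag{2}$$

Suppose that $p$ has masses $t$ and $1-t$ on $y$ and $y'$. On this support, $v$ is proportional to $(1-t,-t)$. Substitution gives

$$\mathcal I_i(p,v)=\omega_i(y,y',t)\,\langle p,v^2\rangle,\tag{3}$$

where $v^2$ is the entrywise square.

We claim that, for all $p$ and $v$ with $\langle p,v\rangle=0$,

$$\sum_i\kappa_i\mathcal I_i(p,v)\ge\langle p,v^2\rangle.\tag{4}$$

We use the extreme-point argument of Ordentlich and Polyanskiy (2022). Fix $v$. By the first expression in (2), the left side minus the right side is concave on the polytope $\{p\in\Delta^{C-1}:\langle p,v\rangle=0\}$. The vertices of this polytope have at most two nonzero entries. With one nonzero entry, the right side vanishes. With two, (3) and admissibility apply. This proves (4).

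Fix an input and let $\Phi(p)\ge0$ be the objective in (1). At an interior point $p$, the second derivative of $\ell_i(\cdot,q_i)$ in the direction $(p_yv_y)_y$ is the last expression in (2). The corresponding second derivative of $H$ is $-\langle p,v^2\rangle$. By (4) and continuity, $\Phi+H$ is convex on the simplex. In particular, $\Phi$ is strictly convex.

The last step is a Bregman three-point argument (cf. Chen and Teboulle, 1993). Let $r$ minimize $\Phi$, take any $p$, and put $r_\alpha=(1-\alpha)r+\alpha p$. Then

$$\begin{aligned}
\alpha\,\mathrm{KL}(p\|r_\alpha)
&\le\alpha\,\mathrm{KL}(p\|r_\alpha)+(1-\alpha)\mathrm{KL}(r\|r_\alpha)\\
&=H(r_\alpha)-\alpha H(p)-(1-\alpha)H(r)\\
&\le\alpha\Phi(p)+(1-\alpha)\Phi(r)-\Phi(r_\alpha)\ \le\ \alpha\Phi(p).
\end{aligned}$$

Divide by $\alpha$ and let $\alpha\downarrow0$. Lower semicontinuity gives $\mathrm{KL}(p\|r)\le\Phi(p)$. Now take $p=p^*(x)$ and integrate over $x$. ∎

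### A.3 Progressive mixtures and proof of Proposition 4.2

Let $K=(C+1)N$ and $\Lambda=\log(K+C+1)$. Round a probability vector $q$ with at most $C+1$ entries to the probability vector $[q]$ with $[q]_y\propto\lfloor Kq_y\rfloor+1$. The result takes at most $B_0/M$ bits. The normalizer is at most $K+C+1$, so

$$\log[q]_y\ge\max\{\log q_y-1/N,\ -\Lambda\}.\tag{5}$$

Consider a Poisson sample of mean size $\lambda\le N$ from a distribution $Q$ with at most $C+1$ labels. Let $g^*$ be its posterior, $\mathcal K_Q$ its excess cross-entropy, and $n$ the realized sample size. For a predictor $g$, let

$$\mathrm{CE}(g)=-\sum_{(x,y)\text{ in the sample}}\log[g](y\mid x).$$

Give the points independent uniform times in $[0,1]$. For a finite indexed family $\mathcal G$, let $w_t(g)$ be probability weights proportional to the likelihood of $[g]$ on the points before time $t$. Let $w(g)$ be the final weights. The *progressive mixture* is

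$$\bar q=\int_0^1q_t\,dt,\qquad q_t=\sum_{g\in\mathcal G}w_t(g)[g].$$

The next lemma is a Poisson version of standard bounds (Barron, 1987; Zhang, 2006).

**Lemma A.1.**

*(a) We have $\lambda\,\mathbb E\,\mathcal K_Q(\bar q)\le\lambda\min_{g\in\mathcal G}\mathcal K_Q(g)+\log|\mathcal G|+1$.*

*(b) Let $\epsilon,\alpha\in(0,1)$. With probability at least $1-\alpha$, every $g\in\mathcal G$ satisfies*

$$(1-\epsilon)\lambda\mathcal K_Q(\bar q)\le\mathrm{CE}(g)-\mathrm{CE}(g^*)+\log\big(|\mathcal G|w(g)\big)+\frac nN+\frac{1+\Lambda}{\epsilon}\log\frac1\alpha.$$

*Proof.* Put $Z_t(x,y)=\log\big(g^*(y\mid x)/q_t(y\mid x)\big)$. Let $S$ be the sum of $Z_t(x,y)$ over the sample, with each point evaluated at its own time. Bayes' rule telescopes to give, for every $g\in\mathcal G$,

$$S=\sum_{(x,y)}\log\frac{g^*(y\mid x)}{[g](y\mid x)}+\log\big(|\mathcal G|w(g)\big).\tag{6}$$

Since $q_t$ depends only on earlier points,

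$$\mathbb ES=\lambda\,\mathbb E\int_0^1\mathcal K_Q(q_t)\,dt\ge\lambda\,\mathbb E\,\mathcal K_Q(\bar q).$$

Part (a) follows from (5), (6) and $w(g)\le1$.

For (b), let $\phi(z)=e^{-z}-1+z$. For $z\le\Lambda$ and $0<\xi\le1$,

$$\phi(\xi z)\le\xi^2(1+\Lambda)\phi(z).$$

For $z\le0$ this follows from the power series. For $z\ge0$ it follows from $z^2/(2+z)\le\phi(z)\le z^2/2$.

We have $Z_t\le\Lambda$ and $\mathbb E_Qe^{-Z_t}\le1$. The latter gives $\mathbb E_Q\phi(Z_t)\le\mathcal K_Q(q_t)$. With $\xi=\epsilon/(1+\Lambda)$, we obtain

$$\mathbb E_Q[1-e^{-\xi Z_t}]=\xi\mathcal K_Q(q_t)-\mathbb E_Q\phi(\xi Z_t)\ge\xi(1-\epsilon)\mathcal K_Q(q_t).$$

The variable $\exp\big(-\xi S+\lambda\int_0^1\mathbb E_Q[1-e^{-\xi Z_t}]\,dt\big)$ is the terminal value of the exponential supermartingale of the Poisson process, so its mean is at most one. By Markov's inequality and convexity, with probability at least $1-\alpha$,

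$$(1-\epsilon)\lambda\mathcal K_Q(\bar q)\le S+\xi^{-1}\log(1/\alpha).$$

Finally, use (6) and apply (5) to $g^*$. ∎

*Proof of Proposition 4.2.* Client $i$ forms the progressive mixture $\bar q_i$ of $\mathcal G_i$ on its augmented sample and uses $q_i=[\bar q_i]$. For this sample, $\lambda\mathcal K_Q=L_i$. Lemma A.1(a) and (5) give

$$\mathbb EL_i(q_i)\le\min_{g\in\mathcal G_i}L_i(g)+\log|\mathcal G_i|+2.$$

Lemma 4.1 yields the second claim. For the first, take an optimal $\kappa$ and $\mathcal G_i=(f^{(i)})_{f\in\mathcal F}$. ∎

### A.4 Upper bound for $\gamma>0$

Fix an optimal $\kappa$, constants $\epsilon,\beta\in(0,1)$, and an integer $J\ge1$ with $\beta+1/J<\gamma$.

**Splitting the data.** Reserve each point, public or private, with probability $\epsilon$. Assign every other point to one of $J$ blocks uniformly at random. Independently, *mark* each private point of class $y$ with probability $n_*/\sum_is_{iy}$.

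The blocks and the reserve are independent. The marked points of a block form a Poisson sample from $P$ of mean size $(1-\epsilon)n_*/J$. Write $\mathrm{CE}_b$ for the loss on the marked points of block $b$. All times needed for mixtures come from public coins.

Also using public coins, draw sets $T_1,\dots,T_J\subseteq\mathcal F$ independently of everything else. Each model belongs to $T_b$ independently with probability

$$\min\{1,\ Ne^{-d(1-b/J)}\}.$$

**Round 1.** For each $b\in[J]$, client $i$ forms the progressive mixture $\bar q_{i,b}$ of $(f^{(i)})_{f\in\mathcal F}$ on its augmented data in blocks $1,\dots,b$. Let $w_{i,b}$ be the final weights, and define

$$A_{i,b}=\big\{f:\ |\mathcal F|\,w_{i,b}(f)\ge e^{(1-\beta)db/J}\big\},\qquad A_{i,0}=\mathcal F,\qquad A_b=\bigcup_iA_{i,b}.$$

The client publishes the list $A_{i,b-1}\cap T_b$. The weights sum to one, so $|A_{i,b}|\le e^{d-(1-\beta)db/J}$. Hence

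$$\mathbb E|A_{i,b-1}\cap T_b|\le Ne^{d/J+\beta d(b-1)/J}\le Ne^{(\beta+1/J)d}.\tag{7}$$

The client also publishes $N^8$ independent models drawn from the time-averaged weights of $\bar q_{i,b}$. Let $\tilde q_{i,b}$ be the average of the corresponding predictors $[f^{(i)}]$. This is Maurey's sparsification, as used by Acharya et al. (2019). Each coordinate of $\tilde q_{i,b}-\bar q_{i,b}$ has expected absolute value at most $N^{-4}$, and both predictors are at least $e^{-\Lambda}$. Therefore

$$\mathbb E|L_i(\tilde q_{i,b})-L_i(\bar q_{i,b})|\le Ne^\Lambda N^{-4}=O(N^{-2}).\tag{8}$$

Let $r_b$ be the teacher (1) built from $(\tilde q_{i,b})_i$. Everyone can evaluate it at any input.

**Round 2.** For every listed model $f$, each client $i$ publishes which of the sets $A_{i,b}$ contain $f$. It also publishes $[f](y\mid x)$ and the block number for each of its marked, unreserved points.

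For $a\in\{0,\dots,\lceil3N\Lambda\rceil\}^J$, define

$$V_0^a=\mathcal F,\qquad V_b^a=\{f\in V_{b-1}^a\cap A_b:\ \mathrm{CE}_b(f)\le a_b\}.$$

Since $V_{b-1}^a\subseteq A_{b-1}$, every member of $V_{b-1}^a\cap T_b$ was listed, and everyone can determine this set. Let $g_{b,a}$ be its progressive mixture on the marked points of block $b$. If the set is empty, use the uniform predictor. Everyone can evaluate $g_{b,a}$ at any input.

For fixed $(b,a)$, the set $V_{b-1}^a\cap T_b$ is independent of block $b$. Lemma A.1 therefore applies conditionally on it.

**Round 3.** There are $N^{O(1)}$ candidates $r_b$ and $g_{b,a}$. Clients publish the candidates' rounded likelihoods on the marked reserved points. The server outputs the resulting progressive mixture at the query. By Lemma A.1(a), its risk is at most

$$\mathbb E\min_{\text{candidates }g}\mathcal K(g)+O(\log N/N).\tag{9}$$

**Communication.** By (7), Markov's inequality and a Poisson tail bound, the protocol uses at most $N^{O(1)}e^{(\beta+1/J)d}=o(B)$ bits with probability $1-O(N^{-2})$. If the budget runs out, the server outputs the uniform vector, whose loss is at most $\log C$. This adds $O(N^{-2})$ to (9).

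**Accuracy.** With probability $1-O(N^{-2})$, all of the following hold:

- There are at most $3N$ points.
- Every difference in (8) is at most one.
- Lemma A.1(b) holds with $\alpha=N^{-J-3}$ for every $\bar q_{i,b}$ and every nonempty mixture $g_{b,a}$.

On this event, the last two terms in Lemma A.1(b) are $O(\log^2N)=o(d)$. We distinguish two cases.

*Case 1: $p^*\notin A_b$ for some $b\in[J]$.* Apply Lemma A.1(b) to each client with its true posterior as $g$. This gives

$$(1-\epsilon)^2\,\frac bJ\,L_i(\bar q_{i,b})\le(1-\beta)\frac{db}J+o(d).$$

By Lemma 4.1,

$$\mathcal K(r_b)\le(1-\epsilon)^{-2}\,\tau\,\big((1-\beta)d+o(d)\big).$$

*Case 2: $p^*\in A_b$ for every $b$.* Choose $a_b=\lceil\mathrm{CE}_b(p^*)\rceil$ for all $b$. Then $p^*\in V_J^a$, so there is a least $b\ge1$ with $|V_b^a|\ge e^{d(1-b/J)}$. For this $b$,

$$|V_{b-1}^a|\le e^{d(1-(b-1)/J)}.$$

The case distinction, $a$, $b$ and these two sets do not depend on $T_1,\dots,T_J$. Conditionally on them, $V_b^a\cap T_b$ is empty with probability at most $e^{-N}$. By Markov's inequality, $|V_{b-1}^a\cap T_b|>N^3e^{d/J}$ with probability at most $N^{-2}$.

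Outside these two events, choose $g\in V_b^a\cap T_b$. It belongs to the family defining $g_{b,a}$ and satisfies $\mathrm{CE}_b(g)\le\mathrm{CE}_b(p^*)+1$. Lemma A.1(b) gives

$$(1-\epsilon)^2\,\frac{n_*}J\,\mathcal K(g_{b,a})\le\frac dJ+o(d).$$

We always have $\mathcal K(g_{b,a})\le\Lambda$, so the exceptional events contribute $O(\Lambda N^{-2})$ to (9). Combining the cases,

$$\mathcal R(d,B)\le\frac{1+o(1)}{(1-\epsilon)^2}\,d\,\max\{(1-\beta)\tau,\ 1/n_*\}.$$

Let $\epsilon\downarrow0$ and $\beta\uparrow\min\{\gamma,1\}$, choosing $J$ large enough each time. ∎

### A.5 A family of hard distributions

Let $\mathcal E$ be a finite set of triples and $z$ a probability vector on it, both independent of $N$. We call the elements of $\mathcal E$ *regions*. For $e=(y,y',t)$, let $p_e$ have masses $t$ and $1-t$ on $y$ and $y'$. Put $\rho_e=\min_y\pi_y/(2|\mathcal E|)$, and choose $v_e\in\mathbb R^C$ with

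$$\langle p_e,v_e\rangle=0,\qquad\rho_e\langle p_e,v_e^2\rangle=z_e.$$

Add a region $0$ with $v_0=0$. Choose its mass $\rho_0$ and distribution $p_0$ so that $\sum_e\rho_ep_e=\pi$, where the sum includes $e=0$.

Let $D=\lfloor e^d/2\rfloor$ and $\mathcal X=(\mathcal E\cup\{0\})\times\{\pm1\}^D$. For a number $\delta>0$ with $\delta^2=\Theta(d/N)$, the class $\mathcal F$ consists of

$$f_{j,\sigma}(e,x)_y=p_{ey}(1+\sigma\delta x_jv_{ey}),\qquad j\in[D],\quad\sigma\in\{\pm1\}.$$

These are probability vectors for large $N$, since $\delta\to0$.

To generate a point, draw $(e,y)$ with probability $\rho_ep_{ey}$, and then draw the coordinates of $x$ independently. A coordinate is a *signal of sign $\sigma$* if its mean is $\sigma\delta v_{ey}$. It is a *decoy of type $\theta$* if its mean is $\theta(e)$, a function of the region alone.

Suppose that coordinate $j$ is a signal of sign $\sigma$ and all others are decoys. Then the label marginal is $\pi$ and the posterior is $f_{j,\sigma}$, whatever the decoy types. In an unlabeled point, $x_j$ is uniform and independent of the region and the other coordinates.

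We use two facts about this family.

**Fact A.2 (Likelihood ratios).** Suppose that one coordinate of each sample point has mean $u$ under a first law and $u'$ under a second. Here $u,u'=O(\delta)$ depend only on the point's owner, region and observed label. Let $\Gamma$ be the likelihood ratio of the first law to the second. Under the first law,

$$\mathbb E\log\Gamma=\frac{1+o(1)}2\,\mathbb E\sum_{\text{points}}(u-u')^2,\qquad
\Pr(\log\Gamma>\mathbb E\log\Gamma+\epsilon d)\le e^{-\Omega(d)}$$

for every fixed $\epsilon>0$.

Indeed, each point contributes a term of size $O(\delta)$ and mean $(1+o(1))(u-u')^2/2$. The sum is compound Poisson, so its centered log moment generating function at $\xi\in[0,1]$ is $O(\xi^2N\delta^2)=O(\xi^2d)$. Chernoff's bound gives the tail. Including the query changes $\log\Gamma$ by only $O(\delta)$.

**Fact A.3 (Two-point bound).** Suppose that the posterior at the query has entries $p_{ey}(1+\zeta\delta v_{ey})$, where $\zeta$ is a uniform sign independent of the query. If the laws of the server's information given $\zeta=1$ and $\zeta=-1$ are $o(1)$ apart in total variation, then the risk is at least $(1-o(1))\delta^2/2$.

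To see this, note that in region $e$ the average of the two losses is minimized by predicting $p_e$. That minimum is

$$\sum_yp_{ey}\,\psi(\delta v_{ey}),\qquad\psi(u)=\frac{(1+u)\log(1+u)+(1-u)\log(1-u)}2\ge\frac{u^2}2.\tag{10}$$

Integrate against the minimum of the two laws, and use $\sum_e\rho_e\langle p_e,v_e^2\rangle=1$.

Below, $W$ denotes all sample sizes, all regions including the query's, all private labels, and the public coins. Its law does not depend on which coordinates are signals or decoys.

### A.6 The lower bound $d/n_*$

We allow the server to see all the data. Fix a small $\epsilon>0$. Choose $y$ with $\sum_is_{iy}=n_*$, any $y'\ne y$, and $t>0$ so small that

$$(1-t)n_*+t\sum_is_{iy'}\le(1+\epsilon)n_*.$$

Take $\mathcal E=\{(y,y',t)\}$ and

$$\frac{\delta^2}2=\frac{(1-3\epsilon)d}{(1+\epsilon)n_*}.$$

Draw $(j,\sigma)$ uniformly and give every decoy type $0$. Put $\zeta=\sigma X_j$, where $X_j$ is the query's $j$th coordinate. Given the query and $\zeta$, the index $j$ is still uniform. Relative to the law $\mathbb Q_0$ in which all coordinates are uniform, the data then have density

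$$\frac1D\sum_j\Gamma_j,$$

where $\Gamma_j$ is the likelihood ratio for a signal of sign $\zeta X_j$ at coordinate $j$.

Let $R=e^{(1-\epsilon)d}$. Under its own signal law, $\log\Gamma_j$ has mean at most $(1-3\epsilon+o(1))d$. Fact A.2 therefore gives $\mathbb E_{\mathbb Q_0}[\Gamma_j\mathbf 1\{\Gamma_j>R\}]\le e^{-\Omega(d)}$.

Under $\mathbb Q_0$ and given $W$, the $\Gamma_j$ are independent with mean one. Each $\Gamma_j\mathbf 1\{\Gamma_j\le R\}$ has conditional variance at most $R$. Thus

$$\mathbb E_{\mathbb Q_0}\Big|\frac1D\sum_j\Gamma_j-1\Big|\le2e^{-\Omega(d)}+\sqrt{R/D}=o(1).$$

Apply Fact A.3 and let $\epsilon\downarrow0$. ∎

### A.7 The lower bound $(1-\gamma)\tau d$

We need the following form of an inequality of Bar-Yossef et al. (2004).

**Lemma A.4.** *Fix the public information. For a product law $\nu$ on the clients' inputs, let $\Pi_\nu$ be the law of the transcript. If $\nu''$ is obtained from $\nu$ by replacing its $i$th factor with that of another product law $\nu'$, then*

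$$h(\Pi_{\nu''},\Pi_\nu)\le\sqrt2\,h(\Pi_{\nu'},\Pi_\nu).$$

*Proof.* The probability of a transcript is a product of one factor per client. Separating client $i$, write $\Pi_\nu=FG$, $\Pi_{\nu'}=F'G'$ and $\Pi_{\nu''}=F'G$. The function $FG'$ is also a transcript law. Since $\sqrt{GG'}\le(G+G')/2$,

$$\sum\sqrt{\Pi_\nu\Pi_{\nu'}}\le\frac12\sum\sqrt{FG\cdot F'G}+\frac12\sum\sqrt{FG'\cdot F'G'}\le\frac12\sum\sqrt{\Pi_\nu\Pi_{\nu''}}+\frac12.$$

This rearranges to the claim. ∎

Assume that $\gamma<1$, and fix $0<\epsilon<(1-\gamma)/3$.

**Step 1: choose the instance by duality.** The vectors $(\omega_i(e))_{i\le M}$ form a bounded set. The minimax theorem gives

$$\frac1\tau=\max_{\lambda\in\Delta^{M-1}}\inf_e\sum_i\lambda_i\omega_i(e)=\inf_z\max_i\sum_ez_e\omega_i(e),$$

where $z$ ranges over finitely supported distributions on triples. Choose $z$, with support $\mathcal E$, within a factor $1+\epsilon$ of the infimum. Since $\omega_i/N$ is fixed, this choice is independent of $N$. Use the family of Section A.5 with

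$$\frac{\delta^2}2=\frac{(1-\gamma-3\epsilon)\tau d}{1+\epsilon}.$$

Let $c_i(e)$ be a minimizer in (2) for $(p_e,v_e)$, chosen independently of $N$, with $c_i(0)=0$. By (3), every client $i$ satisfies

$$\frac{\delta^2}2\sum_e\rho_e\Big(\sum_ys_{iy}p_{ey}\big(v_{ey}-c_i(e)\big)^2+m\,c_i(e)^2\Big)\le(1-\gamma-3\epsilon)d.\tag{11}$$

The set of decoy types is

$$\Theta=\{(k/N)\,\delta c_i:\ i\in[M],\ k=-N,\dots,N\}.$$

It has $O(N)$ elements.

**Step 2: find a neglected coordinate.** Fix a $B$-bit protocol with transcript $\Pi$. Let $\mathbb Q$ be the experiment in which all coordinates are decoys, with independent uniform types $\theta_1,\dots,\theta_D\in\Theta$.

Let $X^{\rm pub}$ contain the public inputs and the query. Let $Z_l$ collect coordinate $l$ of all private points. Given $(W,X^{\rm pub},\theta_1,\dots,\theta_D)$, the $Z_l$ are independent. Therefore

$$\sum_lI(Z_l;\Pi\mid W,X^{\rm pub},\theta_1,\dots,\theta_D)\le B.$$

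Choose $j$ whose term is at most $B/D$, and put $O=(W,X^{\rm pub},(\theta_l)_{l\ne j})$.

Given $O$, the other private coordinates are independent across clients. For any product law $\nu$ on the clients' parts of $Z_j$, let $\Pi_\nu$ be the resulting transcript law given $O$. Lemma A.4 applies to these laws. Write $\Pi_{Z_j}$ when the value of $Z_j$ is fixed.

Let $\nu^\theta$ be the product law of a decoy of type $\theta$, and let $\mu^\sigma$ be that of a signal of sign $\sigma$. Both depend on $W$. With $\mathbb Q_\theta=\mathbb Q(\cdot\mid\theta_j=\theta)$, the choice of $j$ and $h^2\le\mathrm{KL}$ give

$$\mathbb E_{\mathbb Q_\theta}\,h^2(\Pi_{Z_j},\Pi_{\nu^\theta})\le|\Theta|B/D\qquad\text{for every }\theta\in\Theta.\tag{12}$$

Now make coordinate $j$ a signal of sign $\sigma$, keeping the other types random. This experiment is a mixture of valid instances with posterior $f_{j,\sigma}$. In it, the law $\mathbb P$ of $O$ does not depend on $\sigma$, and the transcript has conditional law $\Pi_{\mu^\sigma}$. Define the pseudometric

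$$\operatorname{dist}(\nu,\nu')=\big(\mathbb E_{O\sim\mathbb P}\,h^2(\Pi_\nu,\Pi_{\nu'})\big)^{1/2}.$$

We will show that $\operatorname{dist}(\mu^\sigma,\nu^0)\to0$ for both signs.

**Step 3: change the measure.** Let $\Gamma$ be the likelihood ratio of $(O,Z_j)$ under $\mathbb P\otimes\nu$ relative to $\mathbb Q_\theta$. Only coordinate $j$ of the private points, the public points and the query contributes to it.

Put $R=e^{(1-\gamma-\epsilon)d}$. By convexity of $h^2$ and (12),

$$\operatorname{dist}(\nu,\nu^\theta)^2\le\mathbb E_{\mathbb P\otimes\nu}\,h^2(\Pi_{Z_j},\Pi_{\nu^\theta})\le\frac{R|\Theta|B}D+2\Pr_{\mathbb P\otimes\nu}(\Gamma>R).\tag{13}$$

The first term on the right is $e^{-\epsilon d+o(d)}$. Fix $i$ and $\sigma$. We apply (13) to two kinds of pairs.

*(a) Neighboring decoys.* For $1\le k\le N$, take $\theta=(k/N)\sigma\delta c_i$ and $\nu=\nu^{\theta'}$, where $\theta'=((k-1)/N)\sigma\delta c_i$. The private points and the query contribute $o(1)$ to $\mathbb E\log\Gamma$. The public points contribute at most

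$$(1+o(1))\frac{\delta^2}2\sum_e\rho_e\,m\,c_i(e)^2.$$

*(b) One client receives the signal.* Take $\theta=\sigma\delta c_i$. Let $\nu=\nu^{i,\sigma}$ be $\nu^\theta$ with its $i$th factor replaced by that of $\mu^\sigma$. Only client $i$, the public points and the query contribute to $\Gamma$. The mean of $\log\Gamma$ is $1+o(1)$ times the left side of (11), plus $o(1)$.

In both cases, (11) gives $\mathbb E\log\Gamma\le(1-\gamma-3\epsilon+o(1))d$. Fact A.2 and (13) then give $\operatorname{dist}(\nu,\nu^\theta)\le e^{-\Omega(d)}$, uniformly over these pairs.

Join the $N$ steps in (a) to the step in (b). Since $\log N=o(d)$,

$$\operatorname{dist}(\nu^{i,\sigma},\nu^0)\le(N+1)e^{-\Omega(d)}=o(1).\tag{14}$$

**Step 4: combine the clients.** Let $\chi_i$ be the product law whose first $i$ factors come from $\mu^\sigma$ and whose other factors come from $\nu^0$. Then $\chi_i$ is obtained from $\chi_{i-1}$ by inserting the $i$th factor of $\nu^{i,\sigma}$. Lemma A.4 gives $\operatorname{dist}(\chi_i,\chi_{i-1})\le\sqrt2\operatorname{dist}(\nu^{i,\sigma},\chi_{i-1})$. By the triangle inequality,

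$$\operatorname{dist}(\chi_i,\nu^0)\le(1+\sqrt2)\operatorname{dist}(\chi_{i-1},\nu^0)+\sqrt2\operatorname{dist}(\nu^{i,\sigma},\nu^0).$$

We have $\chi_0=\nu^0$ and $\chi_M=\mu^\sigma$. Since $M$ is fixed, (14) gives $\operatorname{dist}(\mu^\sigma,\nu^0)=o(1)$.

The laws of $(O,\Pi)$ for the two signs are therefore $o(1)$ apart in total variation. Draw $\sigma$ uniformly and put $\zeta=\sigma X_j$. The query is part of $O$ and is independent of $\sigma$, so the same total variation bound holds for the two values of $\zeta$. Fact A.3 yields

$$\mathcal R(d,B)\ge(1-o(1))\,\frac{1-\gamma-3\epsilon}{1+\epsilon}\,\tau d.$$

Letting $\epsilon\downarrow0$ completes the proof of Theorem 4.4. ∎

### A.8 Proof of Proposition 4.5

Pass to a subsequence with $(\log B)/d\to\gamma<1$. In Section A.5, use the single triple $e=(y,y',1/2)$ with the following changes. Set $\rho_e=2\min\{\pi_y,\pi_{y'}\}$, let $v_e$ equal $(1,-1)$ on $(y,y')$ and zero elsewhere, and fix $\delta\in(0,1)$. Omit region $0$ if its mass is zero.

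Set $c_i(e)=1$ if client $i$ holds $y$, $c_i(e)=-1$ if it holds $y'$, and $c_i(e)=0$ otherwise. This is well defined because no client holds both.

Repeat Steps 2–4 of Section A.7. Only the tail estimate for $\Gamma$ changes, and there are now no public points. In case (b), client $i$'s signal and decoy laws coincide, so only the query contributes and $\log\Gamma=O(1)$. In case (a), each private point contributes a further $O(1/N)$. A Poisson tail bound gives $\Pr(\Gamma>R)\le e^{-\Omega(d)}$ in both cases.

The two signs are again asymptotically indistinguishable. By (10), the risk is at least $\rho_e\psi(\delta)-o(1)$. Finally, $\psi(\delta)\to\log2$ as $\delta\uparrow1$. ∎

### A.9 Proof of Corollary 5.1

Every nonzero $s_{iy}$ equals $s=nC/k$, and every class has $r=Mk/C$ holders. Thus $n_*=rs=Mn$.

Fix a pair $(y,y')$. A client holding both classes has $\omega_i=s$, and a client holding neither has $\omega_i=0$. A client holding only $y$ has

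$$\omega_i=\frac{ms(1-t)}{ts+m}.$$

This function is convex in $t$ and equals $s\eta/2$ at $t=1/2$. A client holding only $y'$ has its mirror image. If $j$ clients share the pair, it follows that

$$\min_t\sum_i\omega_i(y,y',t)=s\big(j+(r-j)\eta\big).$$

Use equal weights. Since $j\ge0$ and $\eta\le1$, we get $\tau\le1/(n\eta)=1/n+C/(2km)$. If all pairs are shared equally, then $j=r(k-1)/(C-1)$, and equal weights attain the left expression of the corollary.

Conversely, average the admissibility constraints at $t=1/2$ over all pairs. Each client holds both classes of $\binom k2$ pairs and exactly one class of $k(C-k)$ pairs. Every admissible $\kappa$ therefore satisfies

$$1\le\Big(\sum_i\kappa_i\Big)\,n\,\frac{k-1+(C-k)\eta}{C-1},$$

which is the left bound.

If the class sets are equal or disjoint, average only over pairs from different sets. No client holds both classes of such a pair, and each holds one class of a fraction $2k/C$ of them. This gives $1\le n\eta\sum_i\kappa_i$, so the right bound is attained. ∎
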